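\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Query Complexity of Free Deterministic Equivalents for the MIMO Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how far one can accelerate the fixed-point iteration of Lu, Gao and Xiao for the jointly correlated Rician multi-input multi-output (MIMO) multiple access channel (MAC). Like that iteration, the algorithms considered know the line-of-sight (LOS) matrix and learn about the fading only by evaluating the two one-sided correlation maps. Only these evaluations are counted. The LOS matrix and the maps have norm at most one, and $\rho$ is the inverse noise power. The iteration takes $\rho^{1/2}$ evaluations, up to a logarithmic factor. We construct channels of size polynomial in $\rho$ on which every deterministic algorithm needs $\Omega(\rho^{1/3})$ evaluations to estimate the Cauchy transform at $-1/\rho$ within a constant factor, or the approximate mutual information per antenna within $\rho^{-2/3}/30$ nats. We also give a deterministic algorithm that attains the exponent $1/3$ on every channel, up to logarithmic factors in $\rho$, the accuracy and the number of antennas. Without LOS, the optimal exponent is $1/4$. If the matrix-valued transform is required and the count may not depend on the number of antennas, the optimal exponent is $1/2$. The lower bounds extend to randomized algorithms when the evaluations are subject to an arbitrarily small fixed relative error.
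\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{eterministic} equivalents are a standard tool for the capacity analysis of large multi-input multi-output (MIMO) systems \cite{hachem,couillet}. They replace an expectation over the fading by the solution of a system of fixed-point equations. Their usefulness therefore depends on the cost of solving that system, as well as on their accuracy.

In \cite{lu}, Lu, Gao and Xiao derived a free deterministic equivalent for a multiple access channel (MAC) with distributed antenna sets and jointly correlated Rician links. They observed that the fading enters the result only through two linear maps, the parameterized one-sided correlation matrices \cite[Remark 1]{lu}. Their iteration evaluates each map once per step, and their experiments show that it is much faster than Monte-Carlo averaging. Zhuang \textit{et al.} \cite{zhuang} recently used the same kind of iteration for Rayleigh channels with arbitrary correlation, where the evaluations dominate the cost. Neither paper determines how the number of steps grows with the signal-to-noise ratio (SNR), or whether another method could use fewer evaluations.

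Earlier work on solving such equations falls into three groups. The first analyzes the plain iteration. Helton, Rashidi Far and Speicher \cite{helton} proved its convergence and reported that it is very slow near the real axis, which here means high SNR. They proposed averaging, without a guarantee of improvement. Hoffmann, Mai and Speicher \cite{hoffmann} gave a priori and a posteriori error bounds. The second group uses Newton's method, which converges quadratically near the solution \cite{collins} but may reach a wrong root from other starting points \cite{helton}. Each Newton step is a linear system, whose solution may itself take many evaluations. The third group accelerates the Sinkhorn iteration \cite{eisenmann,chen}, which corresponds to a channel with neither noise nor a line-of-sight (LOS) component. Lower bounds on numbers of evaluations are known for convex optimization \cite{nemirovsky} and for general linear systems \cite{derezinski}. We know of none for the equations of \cite{lu}.

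In this paper, we find the optimal growth rate, up to logarithmic factors, among deterministic algorithms that access the fading only through the two maps. We call one evaluation a query. Let $\rho$ be the SNR, normalized as in Assumption \ref{as:norm} below. The numbers of queries that are necessary and sufficient for an estimate within a factor of two are as follows.
\begin{center}
\begin{tabular}{|l|l|l|c|}
\hline
Output at $z=-1/\rho$ & Channels & Antennas & Queries\\
\hline
Cauchy transform & Rician & polynomial in $\rho$ & $\rho^{1/3}$\\
Cauchy transform & Rayleigh & polynomial in $\rho$ & $\rho^{1/4}$\\
Matrix-valued Cauchy transform & either & unrestricted & $\rho^{1/2}$\\
\hline
\end{tabular}
\end{center}
The first two rows also hold for the approximate mutual information per antenna with error $1/\rho$. The iteration of \cite{lu} attains the last row. The second row is the square-root gain familiar from symmetric linear systems. The first row is the main result. It shows that a LOS component makes the problem strictly harder, although the algorithm knows this component exactly, and that a polynomial gain is still possible on every channel.

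The lower bounds use a resisting oracle in the sense of \cite{nemirovsky}. The oracle hides the eigenspaces of the channel by an exact equipartition lemma, whose first step is an argument of Knill, Laflamme and Viola \cite{knill}. The Rician example is tuned to a cubic-root singularity of the kind classified in \cite{alt}. The algorithm uses the polar decomposition of Ajanki, Erd\H{o}s and Kr\"uger \cite{ajanki}, a splitting into symmetric and skew parts as in \cite{widlund}, a lifting in the spirit of \cite{lifted}, and power-series continuation as in \cite{trias}. Its new ingredient is a preconditioner under which the skew part of the linearized equation has norm $O(\rho^{1/3})$, with no commutativity or nondegeneracy assumption.

The lower bounds do not apply to algorithms that read the eigenvector and coupling matrices directly. For randomized algorithms they are proved only when the evaluations may contain a small error.

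Section II gives the model and the problem, Section III states the results, and Section IV concludes the paper. The longer proofs are in Appendices A to F.

\textit{Notations:} The spectral norm of a matrix $B$ is $\|B\|$, and $\Re(B)=(B+B^H)/2$. The positive semidefinite order of matrices is written $\preceq$. The symbols $\odot$ and $\otimes$ denote the Hadamard and Kronecker products, and $\mathbf 1$ is the all-ones vector. Logarithms are natural.

\section{Preliminaries and Problem Formulation}

\subsection{Channel Model}
The channel of \cite{lu} connects $K$ users, with $M$ antennas in total, to $L$ antenna sets, with $N$ antennas in total. It is the $N\times M$ matrix $H=\overline H+\widetilde H$, where $\overline H$ is deterministic and $\widetilde H$ has independent blocks
\[
\widetilde H_{lk}=U_{lk}\big(\sqrt{G_{lk}}\odot W_{lk}\big)V_{lk}^H .
\]
Here $U_{lk}$ and $V_{lk}$ are unitary, the coupling matrix $G_{lk}$ has nonnegative entries, the square root is entrywise, and $W_{lk}$ has independent standard complex Gaussian entries. The channel is Rayleigh if $\overline H=0$. The input covariance is the identity, and the noise power is $\sigma^2$. The one-sided correlation maps are
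\[
\tilde\eta(B)=\mathbb E\{\widetilde HB\widetilde H^H\},\qquad \eta(B)=\mathbb E\{\widetilde H^HB\widetilde H\}.
\]
Scaling the channel and the noise together, we can always arrange the following.

\begin{assumption}\label{as:norm}
The numbers $\|\overline H\|$, $\|\tilde\eta(I_M)\|$, $\|\eta(I_N)\|$ and $\sigma$ are at most one.
\end{assumption}

This assumption is in force in all theorems, and we call $\rho=\sigma^{-2}$ the SNR.

\subsection{Free Deterministic Equivalent}
Let $n=N+M$ and $J=\diag(I_N,-I_M)$. Define
\[
A=\begin{pmatrix}0&\overline H\\-\overline H^H&0\end{pmatrix},\qquad
\mathcal S\begin{pmatrix}B_{11}&B_{12}\\B_{21}&B_{22}\end{pmatrix}
=\begin{pmatrix}\tilde\eta(B_{22})&0\\0&\eta(B_{11})\end{pmatrix}.
\]
The map $\mathcal S$ is completely positive and $\mathcal S(I)\preceq I$. Hence $\|\mathcal S(B)\|\le\|B\|$ for all $B$.

\begin{lemma}[{\cite[Theorem 2.1 and Proposition 3.2]{helton}}]\label{lm:hrs}
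If $\Re(\Sigma)\succ0$, the equation
\begin{equation}\label{eq:fp}
T=(\Sigma+A+\mathcal S(T))^{-1}
\end{equation}
has exactly one solution $T(\Sigma)$ with positive definite real part. Iteration of the right-hand side converges to it from any matrix with positive definite real part. The solution and all iterates after the initial one have norm at most $\|\Re(\Sigma)^{-1}\|$.
\end{lemma}

The iterates are holomorphic in $\Sigma$, so $T(\Sigma)$ is holomorphic by Vitali's theorem.

The fixed-point system of \cite[Theorem 2]{lu} at $z=-\sigma^2$ is \eqref{eq:fp} with $\Sigma=\sigma I$, written out by block inversion. Let $X$ and $Y$ be the diagonal blocks of $T=T(\sigma I)$. Then
\begin{equation}\label{eq:X}
X^{-1}=\sigma I+\tilde\eta(Y)+\overline H(\sigma I+\eta(X))^{-1}\overline H^H ,
\end{equation}
and $-X/\sigma$ is the matrix-valued Cauchy transform of the free deterministic equivalent of $HH^H$. The negative of the scalar Cauchy transform and the Shannon transform are
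\begin{equation}\label{eq:gV}
g(\sigma^2)=\frac{\tr(X)}{N\sigma},\qquad
\mathcal V(\sigma^2)=\int_{\sigma^2}^\infty\Big(\frac1u-g(u)\Big)du .
\end{equation}
The approximate ergodic mutual information is $N\mathcal V(\sigma^2)$. In our notation, the formula for it in \cite[Theorem 3]{lu} reads
\begin{equation}\label{eq:shannon}
N\mathcal V(\sigma^2)=-\log|\det(\sigma T)|-\tfrac12\tr(T\mathcal S(T)).
\end{equation}

Let $\mathbb H$ be the real space of Hermitian block-diagonal matrices with blocks of sizes $N$ and $M$, with inner product $\langle h,h'\rangle=\tr(hh')$. The map $\mathcal S$ is self-adjoint on $\mathbb H$, and $\mathcal S(Jh)=-J\mathcal S(h)$. If $\Phi\in\mathbb H$ is positive definite and $T=(\Phi+A)^{-1}$, then $T^H=JTJ$. Thus $\Re(T)$ is the block-diagonal part of $T$, and
\begin{equation}\label{eq:ward}
\Re(T)=T\Phi T^H=T^H\Phi T,\qquad \mathcal S(T)=\mathcal S(\Re(T)).
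\end{equation}

\subsection{Problem Formulation}
An algorithm is given $N$, $M$, $\sigma$ and $\overline H$. In a \emph{query} it submits an $n\times n$ matrix $B$ and receives $\mathcal S(B)$. Each query may depend arbitrarily on the earlier answers. All other computations are exact and are not counted. This class contains the iteration of \cite{lu}, its averaged and over-relaxed versions, Anderson acceleration and Newton--Krylov methods.

We say that $\hat g$ estimates $g$ \emph{within a factor} $\lambda\ge1$ if $g/\lambda\le\hat g\le\lambda g$. The same definition, with $\preceq$, applies to $X$. The problem is to find the least number of queries that suffices, in the worst case, to estimate $g(\sigma^2)$, $\mathcal V(\sigma^2)$ or $X$.

For upper bounds it is enough to approximate $T=T(\sigma I)$. Indeed, $\|T\|\le1/\sigma$, $\|T^{-1}\|\le3/\sigma$, and $X\succeq(\sigma/3)I$ by \eqref{eq:X}. An approximation of $T$ with spectral norm error $\varepsilon\le\sigma/6$ therefore gives $X$ and $g$ within a factor of two. By \eqref{eq:shannon}, one more query gives $N\mathcal V$ with error at most $8n\varepsilon/\sigma$.

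\section{Main Results}

In this section, we first construct the hard channels and derive the lower bounds. We then present the upper bounds and compare the two.

\subsection{Indistinguishable Channels}
Let $\Gamma$ be a $d\times d$ nonnegative matrix whose row and column sums are at most one. We regard it as a weighted graph on $d$ nodes. Given $b\in[0,1]$, an integer $m$ and a unitary matrix $U$ of size $dm$, the \emph{block channel} $(\Gamma,b,U)$ has
\[
L=K=1,\quad N=M=dm,\quad \overline H=bI,\quad U_{11}=V_{11}=U,\quad G_{11}=\Gamma\otimes\tfrac1m\mathbf 1\mathbf 1^T .
\]
The entries of $MG_{11}$ are at most $d$, so these channels meet the boundedness assumptions of \cite{lu} as $m\to\infty$.

Let $\Pi_i$ project onto the span of the $i$-th group of $m$ columns of $U$. Let $\tau(B)$ be the vector with entries $\tau_i(B)=\tr(\Pi_iB)/m$. Then
\begin{equation}\label{eq:block}
\tilde\eta(B)=\sum_i[\Gamma\tau(B)]_i\Pi_i,\qquad \eta(B)=\sum_i[\Gamma^T\tau(B)]_i\Pi_i .
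\end{equation}
Iterating \eqref{eq:fp} from $I$ shows that $X=\sum_ix_i\Pi_i$ and $Y=\sum_iy_i\Pi_i$, where the positive vectors $x$ and $y$ do not depend on $m$ or $U$. They satisfy
\begin{equation}\label{eq:scalar}
\frac1{x_i}=\sigma+[\Gamma y]_i+\frac{b^2}{\sigma+[\Gamma^Tx]_i},\qquad g(\sigma^2)=\frac1{d\sigma}\sum_ix_i ,
\end{equation}
and $x=y$ if $\Gamma$ is symmetric.

We call $\Gamma$ and $\Gamma'$ \emph{$t$-indistinguishable} if there are sets of nodes $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_t$ with the following property. For $1\le j\le t$ and every vector $v$ that is constant outside $S_{j-1}$, we have $\Gamma v=\Gamma'v$ and $\Gamma^Tv=(\Gamma')^Tv$, and both vectors are constant outside $S_j$.

\begin{lemma}\label{lm:oracle}
Let $\Gamma$ and $\Gamma'$ be $t$-indistinguishable, and let $m\ge(4t+1)^3$. For every $b$ and every deterministic algorithm there is a unitary $U$ such that the first $t$ queries receive the same answers on $(\Gamma,b,U)$ and on $(\Gamma',b,U)$.
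\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

For each $t\ge1$ we use three pairs.

\emph{Pair (a): a path with or without a hidden cycle.} Let $d=3t$ and $b=1$. The matrix $\Gamma$ is the directed path, with $\Gamma_{i,i+1}=1$. In $\Gamma'$, the arcs $(t,t+1)$ and $(2t,2t+1)$ are replaced by $(t,2t+1)$ and $(2t,t+1)$, so that the middle $t$ nodes form a cycle.

\emph{Pair (b): a layered graph with or without an odd cycle.} Let $w=2t+1$ and $b=0$. There are layers $0,\dots,t+1$ of sizes $w+1,2w,\dots,2w,w$, so $d=4t^2+6t+3$. Both matrices are symmetric. In both, all entries between layers $k$ and $k+1$ equal $1/(4w)$ for $0\le k<t$. In $\Gamma$, all entries within layer $t$ equal $1/(4w)$ and all entries within layer $t+1$ equal $1/w$, including the diagonal. In $\Gamma'$, all entries between layers $t$ and $t+1$ equal $1/(2w)$. The remaining entries are zero.

\emph{Pair (c): a tree with a hidden center.} Let $d=6\cdot2^t-2$ and $b=0$. The matrix $3\Gamma$ is the adjacency matrix of a ball of radius $t+1$ in the $3$-regular tree. The matrix $\Gamma'$ is obtained by exchanging the labels of the center and one of its neighbors.

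Quantities belonging to $\Gamma'$ carry a prime.

\begin{lemma}\label{lm:pairs}
Each pair is $t$-indistinguishable. For every $\sigma>0$ the three pairs satisfy, respectively,
\begin{align*}
&\text{(a)}\quad g(\sigma^2)\le2t,\qquad g'(\sigma^2)\ge(\sigma^{-2/3}-1)/3;\\
&\text{(b)}\quad g(\sigma^2)\le8/\sigma,\qquad g'(\sigma^2)\ge1/(4\sigma^2(t+1)^2);\\
&\text{(c)}\quad x_i'/x_i\ge(3\sigma(t+2))^{-2}\quad\text{for some node }i.
\end{align*}
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\subsection{Lower Bounds}

\begin{theorem}\label{th:lower}
Let $t\ge1$ and $m\ge(4t+1)^3$. Consider a deterministic algorithm that makes at most $t$ queries on channels with $L=K=1$ and $N=M=dm$.

(a) Let $d=3t$. If it estimates $g(\sigma^2)$ within a factor $\lambda$ on all such channels with $\overline H=I$, then
\[
t\ge\frac{\rho^{1/3}-1}{6\lambda^2}.
\]

(b) Let $d=4t^2+6t+3$. If it estimates $g(\sigma^2)$ within a factor $\lambda$ on all such Rayleigh channels, then $t+1\ge\rho^{1/4}/(6\lambda)$.

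(c) Let $d=6\cdot2^t-2$. If it estimates $X$ within a factor $\lambda$ on all such Rayleigh channels, then $t+2\ge\rho^{1/2}/(3\lambda)$.
\end{theorem}
\begin{IEEEproof}
By Lemma \ref{lm:oracle}, the algorithm returns the same estimate on the two channels of the corresponding pair, for a suitable $U$. Hence $g'\le\lambda^2g$ in (a) and (b), and $X'\preceq\lambda^2X$ in (c). Lemma \ref{lm:pairs} gives the three inequalities.
\end{IEEEproof}

\begin{theorem}\label{th:mi}
In the setting of Theorem \ref{th:lower}, let the algorithm estimate $\mathcal V(\sigma^2)$.

(a) If $d=3t$ and $t\le\rho^{1/3}/20$, its error exceeds $\rho^{-2/3}/30$ on some channel.

(b) If $d=4t^2+6t+3$ and $t+1\le\rho^{1/4}/10$, its error exceeds $\rho^{-1/2}$ on some Rayleigh channel.
\end{theorem}
\begin{IEEEproof}
Let $\sigma^2\le u\le2\sigma^2$. In case (a) we have $\rho^{1/3}\ge20$, and Lemma \ref{lm:pairs} gives
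\[
g'(u)-g(u)\ge\frac{(\rho/2)^{1/3}-1}{3}-\frac{\rho^{1/3}}{10}\ge\gamma:=0.14\,\rho^{1/3}.
\]
In case (b) it gives $g'(u)-g(u)\ge\gamma:=(12.5-8)\rho^{1/2}$. By \eqref{eq:gV}, the difference $\mathcal V'-\mathcal V$ changes by at least $\gamma/\rho$ between $\sigma^2$ and $2\sigma^2$. Its modulus is thus at least $\gamma/(2\rho)$ at one endpoint.

If that endpoint is $2\sigma^2$, replace $\Gamma$, $\Gamma'$ and $b$ by $\Gamma/2$, $\Gamma'/2$ and $b/\sqrt2$. This moves the difference to $\sigma^2$ and preserves indistinguishability. By Lemma \ref{lm:oracle}, the error is at least $\gamma/(4\rho)$ on one of the two channels.
\end{IEEEproof}

\begin{theorem}\label{th:random}
Fix $\delta>0$, and suppose that the answer to a query $B$ may be any matrix within distance $\delta\|B\|$ of $\mathcal S(B)$. Replace the condition on $m$ by $m\ge8td/\delta^2$. Then Theorem \ref{th:lower} holds for randomized algorithms that succeed with probability at least $2/3$. Theorem \ref{th:mi} also holds for randomized algorithms, with the stated error exceeded with probability greater than $1/3$.
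\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{remark}
The exponent $1/3$ can be read off from pair (a). With $\overline H=I$, the solution grows by at most $\sigma$ per arc along a path. On a cycle it is about $\sigma^{1/3}$. A path therefore differs substantially from a cycle until its length reaches about $\sigma^{-2/3}=\rho^{1/3}$, while each query exposes only one more node at each end.
\end{remark}

\subsection{Upper Bounds}
We first bound the error of the iteration of \cite{lu}, started from zero.

\begin{theorem}\label{th:plain}
Let $T_0=0$ and $T_{j+1}=(\sigma I+A+\mathcal S(T_j))^{-1}$. Then for every channel and every $j\ge1$,
\[
\|T_j-T(\sigma I)\|\le2\sigma^{-3}(1+\sigma)^{-j/2}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

Thus $O(\rho^{1/2}\log(\rho/\varepsilon))$ steps give accuracy $\varepsilon\le1/2$. This iteration needs $\Omega(\rho^{1/2})$ steps even for $d=1$, $\Gamma=1$ and $b=0$. There it reads $u_{j+1}=1/(\sigma+u_j)$, so $u_{2j}\le j\sigma$ and $u_{2j+1}\ge1/((j+1)\sigma)$, while the limit lies in $[1/2,1]$.

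The faster algorithm rests on the following solver for the linearization of \eqref{eq:fp}.

\begin{lemma}\label{lm:linear}
Let $0<r\le1$. Let $\Phi\in\mathbb H$ be a known positive definite matrix such that $T=(\Phi+A)^{-1}$ satisfies $rI\preceq\Phi-\mathcal S(T)\preceq2I$. Then the map $\Delta\mapsto\Delta+\mathcal S(T\Delta T)$ is invertible on $\mathbb H$. Given $B\in\mathbb H$ and $0<\theta<1$, a matrix $\Delta\in\mathbb H$ with
\[
\|\Delta+\mathcal S(T\Delta T)-B\|\le\theta\|B\|
\]
can be computed deterministically with $O(r^{-2/3}\log(n/(r\theta)))$ queries. If $\overline H=0$, the factor $r^{-2/3}$ can be replaced by $r^{-1/2}$.
\end{lemma}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

\begin{theorem}\label{th:fast}
There is a deterministic algorithm that, for every channel and every $0<\varepsilon\le1/2$, computes $T(\sigma I)$ with spectral norm error at most $\varepsilon$ using
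\[
O\Big(\rho^{1/3}\log\frac\rho\varepsilon\,\log\frac{n\rho}\varepsilon\Big)
\]
queries. For Rayleigh channels, $\rho^{1/3}$ can be replaced by $\rho^{1/4}$. The implied constants are absolute.
\end{theorem}
\begin{IEEEproof}
See Appendix F.
\end{IEEEproof}

\begin{remark}
The proofs of Theorems \ref{th:plain} and \ref{th:fast} use neither the structure of the links nor their independence. They therefore apply to Gaussian channels with arbitrary correlation, including those of \cite{zhuang}. In the Rician case the algorithm also manipulates an explicit preconditioner on $\mathbb H$. This takes no queries, and we make no claim that the total number of arithmetic operations is reduced.
\end{remark}

\subsection{Optimal Exponents}

\begin{corollary}
Fix $a\ge4/3$, let $\rho\to\infty$, and consider deterministic algorithms.

(i) On channels with $N,M\le\rho^a$, the least number of queries that gives $g(\sigma^2)$ within a factor of two is $\Omega(\rho^{1/3})$ and $O(\rho^{1/3}\log^2\rho)$. On the Rayleigh channels among them, it is $\Omega(\rho^{1/4})$ and $O(\rho^{1/4}\log^2\rho)$. The same bounds hold for computing $\mathcal V(\sigma^2)$ with error at most $1/\rho$.

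(ii) On channels of unrestricted size, the least number of queries that gives $X$ within a factor of two is $\Omega(\rho^{1/2})$ and $O(\rho^{1/2}\log\rho)$. This also holds for Rayleigh channels.
\end{corollary}
\begin{IEEEproof}
For the lower bounds in (i), apply Theorems \ref{th:lower} and \ref{th:mi} with $m=(4t+1)^3$ and with $t=\lfloor\rho^{1/3}/30\rfloor$ or $t=\lfloor\rho^{1/4}/15\rfloor$. Then $N\le375t^4\le\rho^{4/3}$ or $N\le1625t^5\le\rho^{5/4}$, respectively. The upper bounds follow from Theorem \ref{th:fast} and Section II-C with $\varepsilon=\rho^{-O(1)}$. Part (ii) follows from Theorems \ref{th:lower}(c) and \ref{th:plain}.
\end{IEEEproof}

In particular, the dependence on $n$ cannot be removed from Theorem \ref{th:fast}.

\section{Conclusion}
In this paper, we studied deterministic algorithms that compute the free deterministic equivalent of \cite{lu} from its one-sided correlation maps. For arrays of size polynomial in the SNR, the optimal SNR exponent of the number of evaluations is $1/3$ for Rician channels and $1/4$ for Rayleigh channels. The original iteration has exponent $1/2$, which is optimal for the matrix-valued transform when the array size is unrestricted. We have not determined the complexity of randomized algorithms with exact evaluations, or that of spectral parameters off the negative real axis.

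\appendices

\section{Proof of Lemma \ref{lm:oracle}}

We first prove the equipartition lemma. It uses Tverberg's theorem \cite{tverberg}: any family of at least $(k-1)(q+1)+1$ points in $\mathbb R^q$ can be partitioned into $k$ parts whose convex hulls have a common point.

\begin{lemma}\label{lm:equi}
Let $B_1,\dots,B_q$ be Hermitian operators on a space of dimension $pm$, where $p$ is a positive integer and $m\ge(q+1)^3$. There is an orthogonal projection $\Pi$ of rank $m$ with $\tr(\Pi B_i)=\tr(B_i)/p$ for all $i$.
\end{lemma}
\begin{IEEEproof}
We may assume $p\ge2$. Following \cite{knill}, we first find a subspace on which all $B_i$ compress to scalars. Choose $p(q+1)^2$ orthonormal vectors $v_a$ successively, so that $v_a^HB_iv_{a'}=0$ for $a\ne a'$ and all $i$. This is possible because each chosen vector imposes at most $q+1$ linear conditions on the later ones.

Apply Tverberg's theorem, with $k=p(q+1)$, to the points $(v_a^HB_iv_a)_{i\le q}$. Let $z$ be the common point. For each part, let $\alpha_a$ be convex weights representing $z$, and form the vector $\sum_a\sqrt{\alpha_a}\,v_a$. These $k$ vectors are orthonormal. On their span $\mathcal R$, the compression of $B_i$ is $z_iI$.

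Let $(e_j)$ be an orthonormal basis of $\mathcal R^\perp$. Consider the vectors $f$ with entries in $[0,1]$ such that
\[
\sum_jf_j=m-q-1,\qquad \sum_jf_j\,e_j^HB_ie_j=\frac1p\sum_je_j^HB_ie_j\quad(1\le i\le q).
\]
This polytope contains $\mathbf 1/p$. Let $f$ be one of its vertices. Then the set $F=\{j:0<f_j<1\}$ has at most $q+1$ elements, and $\nu=\sum_{j\in F}(1-f_j)$ is an integer between $0$ and $q+1$.

Since $\dim\mathcal R\ge2(q+1)$, we can choose orthonormal vectors $r_j\in\mathcal R$, $j\in F$, with $r_j\perp B_ie_j$ for all $i$. We can also choose $q+1-\nu$ further orthonormal vectors in $\mathcal R$ that are orthogonal to the $r_j$. Let $\Pi$ project onto the span of these further vectors, the $e_j$ with $f_j=1$, and the vectors $\sqrt{f_j}\,e_j+\sqrt{1-f_j}\,r_j$ for $j\in F$. Together these are $m$ orthonormal vectors, and
\[
\tr(\Pi B_i)=\sum_jf_j\,e_j^HB_ie_j+(q+1)z_i=\tr(B_i)/p .
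\]
\end{IEEEproof}

We now choose the projections $\Pi_i$ while the algorithm runs. Before query $j$, those with $i\in S_{j-1}$ have been chosen. We call the orthogonal complement of all chosen ranges the hidden space. We keep a list of the Hermitian real and imaginary parts of the two diagonal blocks of every query. The list never has more than $4t$ members.

After adding query $j$ to the list, we choose the $\Pi_i$ with $i\in S_j\setminus S_{j-1}$ one at a time. Each is obtained by applying Lemma \ref{lm:equi} to the compressions of the listed matrices to the current hidden space. After the last query, all remaining projections are chosen in the same way. At each choice, every listed matrix has the same normalized trace on the new range, on the old hidden space and on the new hidden space, if the latter is nonzero.

Let $B$ be a diagonal block of query $j$. It follows that, for every $i\notin S_{j-1}$, the final value of $\tau_i(B)$ is the normalized trace of $B$ on the space that was hidden before query $j$. Thus $\tau(B)$ is known when the query is made, and it is constant outside $S_{j-1}$. By indistinguishability, the coefficients in \eqref{eq:block} are the same for $\Gamma$ and $\Gamma'$ and are constant outside $S_j$. The answer can therefore be formed from the $\Pi_i$ with $i\in S_j$, and it is correct for both channels. Any $U$ with the final projections $\Pi_1,\dots,\Pi_d$ proves Lemma \ref{lm:oracle}.

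\section{Proof of Lemma \ref{lm:pairs}}

\subsection{Pair (a)}
Let $S_j$ consist of the first $j$ and the last $j$ nodes. Let $j\le t$, and let $v$ be constant outside $S_{j-1}$. It has equal entries at $t$, $t+1$, $2t$ and $2t+1$, so the exchange of arcs changes neither $\Gamma v$ nor $\Gamma^Tv$. Both are shifts of $v$ by one position and are constant outside $S_j$.

For $\Gamma$, equation \eqref{eq:scalar} gives $x_i\le\sigma+[\Gamma^Tx]_i$. Hence $x_i\le i\sigma$ and $g\le(3t+1)/2\le2t$.

On the cycle of $\Gamma'$, the iteration from $I$ keeps all $x_i'$ and $y_i'$ equal to a common value. Its limit $u$ satisfies $1/u=\sigma+u+1/(\sigma+u)$, that is,
\[
u(\sigma+u)^2=\sigma .
\]
Thus $u\ge\sigma^{1/3}-\sigma$. The cycle contains one third of the nodes, so $g'\ge(\sigma^{-2/3}-1)/3$.

\subsection{Pair (b)}
For $j\ge1$, let $S_j$ consist of layers $0,\dots,j$. Both matrices have row sums $1/2$ on layer $0$, $1/2+(w+1)/(4w)$ on layer $1$, and $1$ elsewhere. Their nonzero entries join equal or adjacent layers. Their difference annihilates every vector that is constant on the union of layers $t$ and $t+1$. These facts give $t$-indistinguishability.

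The graph of $\Gamma'$ is bipartite, and its even layers together contain one more node than its odd layers. By \eqref{eq:scalar}, we have $1-\sigma x_i'=x_i'[\Gamma'x']_i$. The right-hand sides have the same sum over the even layers as over the odd layers. Therefore
\[
\sigma\sum_{\rm even}x_i'-\sigma\sum_{\rm odd}x_i'=1 .
\]
This gives $g'\ge1/(\sigma^2d)$, and $d\le4(t+1)^2$.

For $\Gamma$ we compare $x$ with a solution of the noiseless equation. Let $\xi$ take the value $c_k>0$ on layer $k$, where
\[
c_{t+1}=1,\quad c_t^2=1+\frac{(-1)^t}w,\quad c_kc_{k+1}=1+\frac{(-1)^k}w\ \ (1\le k<t),\quad c_0c_1=2 .
\]
Substitution shows that $\xi_i[\Gamma\xi]_i=1$ for all $i$. Since $|\log(1\pm1/w)|\le1/(2t)$, we have $|\log c_k|\le1/2$ for $k\ge1$. Hence $\xi_{\min}\ge e^{-1/2}$ and $\xi_{\max}\le2e^{1/2}$.

Put $\alpha=\max_ix_i/\xi_i$ and $1/\beta=\min_ix_i/\xi_i$. Evaluating $1/x_i=\sigma+[\Gamma x]_i$ at a maximizing index and at a minimizing index gives
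\[
\frac1\alpha\ge\sigma\xi_{\min}+\frac1\beta,\qquad \beta\le\sigma\xi_{\max}+\alpha .
\]
Thus $\beta>\alpha$ and $\sigma\xi_{\min}\le(\beta-\alpha)/(\alpha\beta)\le\sigma\xi_{\max}/\alpha^2$. It follows that $x_i\le\xi_{\max}^{3/2}\xi_{\min}^{-1/2}\le2\sqrt2\,e<8$, and so $g\le8/\sigma$.

\subsection{Pair (c)}
Let $\ell=t+1$, and let $S_j$ consist of the $j$ outermost levels of the tree. All row sums equal one except at the leaves. If $v$ is constant outside $S_{j-1}$, then $\Gamma v$ is constant outside $S_j$. Levels $0$ and $1$ lie outside $S_t$, so the exchange of labels fixes both $v$ and $\Gamma v$. Hence $\Gamma'v=\Gamma v$.

By symmetry, $x$ takes a single value $u_k$ on level $k$, and
\[
\frac1{u_0}=\sigma+u_1,\qquad
\frac1{u_k}=\sigma+\frac{u_{k-1}+2u_{k+1}}3\ \ (0<k<\ell),\qquad
\frac1{u_\ell}=\sigma+\frac{u_{\ell-1}}3 .
\]
The equation for $k=\ell-1$ gives $u_{\ell-1}u_\ell\le3/2$. The last equation then gives $\sigma u_\ell\ge1/2$.

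Put $a_k=1/u_k$ if $\ell-k$ is even and $a_k=u_k$ otherwise. Since a harmonic mean is at most the corresponding arithmetic mean, in both cases
\[
a_0\le\sigma+a_1,\qquad a_k\le\sigma+\frac{a_{k-1}+2a_{k+1}}3\quad(0<k<\ell).
\]
Induction gives $a_k-a_{k+1}\le3\sigma$. As $a_\ell\le2\sigma$, both $a_0$ and $a_1$ are at most $3\sigma(t+2)$. One of the ratios $u_0/u_1$ and $u_1/u_0$ equals $1/(a_0a_1)$. The vector $x'$ is $x$ with these two values exchanged at the relabeled nodes, which proves (c).

\section{Proof of Theorem \ref{th:random}}
Take the pair used in the deterministic proof, and let $U$ be Haar distributed. Define an ideal run as follows. For each diagonal block $B$ of query $j$, replace the entries $\tau_i(B)$, $i\notin S_{j-1}$, by their average, and answer by \eqref{eq:block}. The ideal runs for $\Gamma$ and $\Gamma'$ coincide. By induction, the first $j$ answers depend only on the random choices of the algorithm and on the $\Pi_i$ with $i\in S_j$.

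Condition on those random choices and on the $\Pi_i$ with $i\in S_{j-1}$. Then $B$ is fixed. Each column $u$ of $U$ in the other groups is uniform on the unit sphere of the complementary space, whose dimension is at least $m$. The mean of $u^HBu$ is the average used above, and its variance is at most $\|B\|^2/m$. Each $\tau_i(B)$ with $i\notin S_{j-1}$ is an average of such variables, so it has the same mean and obeys the same variance bound.

By Chebyshev's inequality, all replacements in the run are at most $\delta\|B\|$ in modulus, except with probability $2td/(m\delta^2)\le1/4$. The row and column sums of $\Gamma$ and $\Gamma'$ are at most one, so on this event all ideal answers are admissible. Let the oracle give the ideal answers while they are admissible, and exact answers afterwards.

If no estimate is acceptable for both channels, the two success probabilities, averaged over $U$, sum to at most $5/4$. Hence for some $U$ one of them is less than $2/3$. The deterministic proofs show that no common acceptable estimate exists in the stated ranges of $t$, which completes the proof.

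\section{Proof of Theorem \ref{th:plain}}
Write $T=T(\sigma I)$, $Z=\Re(T)$ and $Z_j=\Re(T_j)$. Define the positive map $\mathcal T(B)=T^H\mathcal S(B)T$. By \eqref{eq:ward} and Assumption \ref{as:norm},
\[
\mathcal T(Z)=Z-\sigma T^HT,\qquad \mathcal T(I)\preceq T^HT .
\]
Let $\Theta=Z-\frac\sigma2T^HT$, so that $\frac\sigma2T^HT\preceq\Theta\preceq Z$. Since $2Z\preceq I+T^HT$, we have $(1+\sigma)\Theta\preceq\Theta+\sigma Z\preceq Z+\frac\sigma2I$. Applying $\mathcal T$ gives
\begin{equation}\label{eq:decay}
(1+\sigma)\mathcal T(\Theta)\preceq\Theta .
\end{equation}

The errors $\Delta_j=T_j-T$ satisfy $\Delta_{j+1}=-T_{j+1}\mathcal S(\Delta_j)T$. We claim that
\begin{equation}\label{eq:twobytwo}
\begin{pmatrix}Z_j&\sigma^2\Delta_j\\ \sigma^2\Delta_j^H&2(1+\sigma)^{1-j}\Theta\end{pmatrix}\succeq0\qquad(j\ge1).
\end{equation}
For $j=1$ this follows from $\Delta_1=T_1\mathcal S(T)T$, $\|\mathcal S(T)\|\le1/\sigma$, $Z_1=\sigma T_1T_1^H$ and $2\Theta\succeq\sigma T^HT$.

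For the induction step, apply $\mathcal S$ to each block, which preserves positivity. Multiply by $\diag(T_{j+1},-T^H)$ on the left and by its adjoint on the right. Then use \eqref{eq:decay} and the inequality $T_{j+1}\mathcal S(Z_j)T_{j+1}^H\preceq Z_{j+1}$, which follows from \eqref{eq:ward}.

Finally, $\|Z_j\|$ and $\|\Theta\|$ are at most $1/\sigma$. So \eqref{eq:twobytwo} gives $\sigma^3\|\Delta_j\|\le\sqrt2(1+\sigma)^{(1-j)/2}\le2(1+\sigma)^{-j/2}$.

\section{Proof of Lemma \ref{lm:linear}}
For operators on $\mathbb H$, norms and adjoints refer to the trace inner product, and $\le$ denotes the order of quadratic forms. The identity is $\mathcal I$. For positive definite $R\in\mathbb H$, let $\mathcal C_R(h)=RhR$. This operator preserves positive semidefiniteness, is positive definite as a quadratic form, and increases with $R$.

We use two standard facts. First, for positive definite $B$ and $B'$, the equation $RBR=B'$ has exactly one positive definite solution $R$. The second fact is the \emph{Schur test}: if $\Psi$ is self-adjoint on $\mathbb H$, preserves positive semidefiniteness, and satisfies $\Psi(B)\preceq B$ for some $B\succ0$, then $\|\Psi\|\le1$. Indeed, $\Psi$ maps the bounded neighborhood $\{-B\preceq h\preceq B\}$ of zero into itself, so its eigenvalues have modulus at most one.

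\subsection{Normal Form}
This step is the polar decomposition of \cite{ajanki}. Let $Z=\Re(T)$, and let $P\in\mathbb H$ be the positive definite solution of $P\Phi P=Z$. Define
\[
Q=P^{1/2},\quad C=Q\Phi Q=Q^{-1}ZQ^{-1},\quad A_0=QAQ,\quad W=Q^{-1}TQ^{-1}=(C+A_0)^{-1}.
\]
By \eqref{eq:ward}, we have $C=WCW^H=W^HCW$. Hence $(W^HW)C(W^HW)=C$, and uniqueness gives $W^HW=I$. Thus $W=C-A_0$, and $\|C\|,\|A_0\|\le1$.

Define the self-adjoint operators
\[
\mathcal F=\mathcal C_Q\mathcal S\mathcal C_Q,\qquad \mathcal K(h)=ChC-A_0hA_0 .
\]
One application of $\mathcal F$ costs one query, and $\mathcal K$ is known. The block-diagonal part of $WJhW$ is $J\mathcal K(h)$. Together with $\|A_0\|\le1$, this gives
\begin{equation}\label{eq:K}
\|\mathcal K\|\le1,\qquad \mathcal C_C\le\mathcal I+\mathcal K .
\end{equation}
Since $\mathcal F(Jh)=-J\mathcal F(h)$, the substitution $Q\Delta Q=Jh$ turns $\Delta+\mathcal S(T\Delta T)=B$ into
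\[
\mathcal L(h)=JQBQ,\qquad \mathcal L=\mathcal I-\mathcal F\mathcal K .
\]
If $\overline H=0$, then $C=W=I$ and $\mathcal K=\mathcal I$.

\subsection{Bounds on the Unknown Operator}
The hypothesis of the lemma and Assumption \ref{as:norm} give
\[
\mathcal F(C)\preceq C-rP,\qquad \mathcal F(P^{-1})\preceq P .
\]
Let $D=C-\frac r2P$, so that $0\prec D\preceq C$. From $2I\preceq P+P^{-1}$ we get $D+rI\preceq C+\frac r2P^{-1}$. Hence
\begin{equation}\label{eq:key}
\mathcal F(D+rI)\preceq D .
\end{equation}
Let $D_1=D+\frac r2I$, and let $R\succ0$ solve $RD_1R=I+\mathcal F(I)$. Define
\[
\mathcal X=\mathcal C_{(D+rI)^{1/2}},\qquad \mathcal Y=\mathcal C_R,\qquad
\mathcal E=\frac r2\mathcal X^{-1}+\frac r4\mathcal Y .
\]
These operators are known after one query. We prove three inequalities for them.

First, \eqref{eq:key} gives
\[
(\mathcal F+r\mathcal X^{-1})(D+rI)\preceq D+rI,\qquad
\Big(\mathcal F+\frac r2\mathcal Y\Big)(D_1)=\mathcal F(D+rI)+\frac r2I\preceq D_1 .
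\]
By the Schur test both operators have norm at most one. Averaging them gives $\mathcal F+\mathcal E\le\mathcal I$. Multiplication by $J$ is an isometry of $\mathbb H$ that commutes with $\mathcal E$ and anticommutes with $\mathcal F$. Therefore
\begin{equation}\label{eq:one}
\pm\mathcal F\le\mathcal I-\mathcal E .
\end{equation}

Second, we have $\mathcal Y^{-1}\mathcal F(I)\preceq D_1$ and $\mathcal F(D_1)\preceq D\preceq\mathcal X(I)$. The Schur test thus applies to $\mathcal X^{-1/2}\mathcal F\mathcal Y^{-1}\mathcal F\mathcal X^{-1/2}$ with the matrix $\mathcal X^{1/2}(I)$. It gives
\begin{equation}\label{eq:two}
\langle h,\mathcal Fh'\rangle^2\le\langle h,\mathcal Yh\rangle\langle h',\mathcal Xh'\rangle\qquad(h,h'\in\mathbb H).
\end{equation}

Third, $\mathcal X\le2\mathcal I$, so $\mathcal E\ge\frac r4\mathcal I$. By $D\preceq C\preceq I$ and \eqref{eq:K},
\[
\mathcal X^2=\mathcal C_{D+rI}\le\mathcal C_C+3r\mathcal I\le\mathcal I+\mathcal K+12\mathcal E .
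\]
Every $u>0$ satisfies $r^{1/3}u\le r/u+u^2$, as one sees by comparing $u$ with $r^{1/3}$. Applying this to the eigenvalues of $\mathcal X$ gives
\begin{equation}\label{eq:three}
r^{1/3}\mathcal X\le14\mathcal E+\mathcal I+\mathcal K .
\end{equation}

\subsection{The Preconditioner}
Define the known operator
\[
\mathcal D=\tfrac12\big(\mathcal E+\mathcal K\mathcal E\mathcal K+\mathcal I-\mathcal K^2\big).
\]
It satisfies $\mathcal D\ge\frac r8\mathcal I$ and $\mathcal D\ge\frac r8\mathcal Y$. By \eqref{eq:one} and polarization,
\[
2\langle h,\mathcal F\mathcal Kh\rangle\le\langle h,(\mathcal I-\mathcal E)h\rangle+\langle\mathcal Kh,(\mathcal I-\mathcal E)\mathcal Kh\rangle .
\]
Since also $\|\mathcal L\|\le2$, the symmetric part of $\mathcal L$ satisfies
\begin{equation}\label{eq:sym}
\mathcal D\le\tfrac12(\mathcal L+\mathcal L^*)\le2\mathcal I\le\frac{16}r\mathcal D .
\end{equation}
In particular, $\mathcal L$ is invertible.

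Next, we have
\[
(\mathcal I-\mathcal K)\mathcal E(\mathcal I-\mathcal K)\le2(\mathcal E+\mathcal K\mathcal E\mathcal K),\qquad
(\mathcal I-\mathcal K)^2(\mathcal I+\mathcal K)\le2(\mathcal I-\mathcal K^2).
\]
So \eqref{eq:three} gives $(\mathcal I-\mathcal K)\mathcal X(\mathcal I-\mathcal K)\le56r^{-1/3}\mathcal D$. Combining this with \eqref{eq:two} and $\mathcal Y\le\frac8r\mathcal D$ yields
\begin{equation}\label{eq:skew}
\langle h,\mathcal F(\mathcal I-\mathcal K)h'\rangle^2\le448\,r^{-4/3}\langle h,\mathcal Dh\rangle\langle h',\mathcal Dh'\rangle .
\end{equation}
The skew part of $\mathcal L=(\mathcal I-\mathcal F)+\mathcal F(\mathcal I-\mathcal K)$ is that of its second term. By \eqref{eq:sym} and \eqref{eq:skew}, we can therefore write
\[
\mathcal D^{-1/2}\mathcal L\mathcal D^{-1/2}=\mathcal I+\mathcal P+\mathcal N,\qquad
0\le\mathcal P\le\frac{16}r\mathcal I,\quad \mathcal N^*=-\mathcal N,\quad \|\mathcal N\|\le22r^{-2/3}.
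\]
If $\overline H=0$, then $\mathcal N=0$. One application of $\mathcal P$ or $\mathcal N$ costs two queries.

\subsection{Solution of the Preconditioned System}
To solve $(\mathcal I+\mathcal P+\mathcal N)h=f$, consider the skew operator
\[
\mathcal M=\begin{pmatrix}\mathcal N&\mathcal P^{1/2}\\-\mathcal P^{1/2}&0\end{pmatrix}
\]
on $\mathbb H\oplus\mathbb H$. Its norm is at most $\mu$, where $\mu=26r^{-2/3}$ in general and $\mu=4r^{-1/2}$ if $\overline H=0$. The solution $h$ is the first component of $(\mathcal I+\mathcal M)^{-1}(f,0)$.

The spectrum of $\mathcal I-\mathcal M^2$ lies in $[1,1+\mu^2]$. For $0<\theta'<1$, Chebyshev polynomials give a polynomial $\pi$ of degree $O(\mu\log(2/\theta'))$ with $|1-u\pi(u)|\le\theta'$ on this interval. Since $\|(\mathcal I+\mathcal M)^{-1}\|\le1$,
\[
\big\|(\mathcal I-\mathcal M)\pi(\mathcal I-\mathcal M^2)-(\mathcal I+\mathcal M)^{-1}\big\|\le\theta' .
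\]
The square root $\mathcal P^{1/2}$ never has to be evaluated. If a pair $(h,h')$ represents the vector $(h,\mathcal P^{1/2}h')$, then $\mathcal M$ acts by
\[
(h,h')\mapsto(\mathcal Nh+\mathcal Ph',\,-h).
\]
Thus the solution is obtained with error at most $\theta'\langle f,f\rangle^{1/2}$ from $O(\mu\log(2/\theta'))$ queries.

It remains to undo the changes of variables. The hypothesis gives $\Phi\succeq rI$, $\|T\|\le1/r$, $\|\Phi\|\le3/r$ and $\|T^{-1}\|\le4/r$. By \eqref{eq:ward}, we get $(r^3/16)I\preceq Z\preceq r^{-1}I$, and hence $(r^2/7)I\preceq P\preceq r^{-1}I$. Also $\frac r8\mathcal I\le\mathcal D\le2\mathcal I$, and the spectral and Frobenius norms differ by a factor of at most $\sqrt n$. The residual in the original equation is therefore at most $\sqrt n\,(2/r)^c\theta'\|B\|$ for an absolute constant $c$. Taking $\theta'=\theta(r/2)^c/\sqrt n$ proves the lemma.

\section{Proof of Theorem \ref{th:fast}}
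Let $\delta=\varepsilon\sigma/8\le1/16$ and $p=\lceil\log_2(162/(\delta\sigma^4))\rceil$. Define
\[
\Sigma[\Phi]=\Phi-\mathcal S((\Phi+A)^{-1}).
\]
We call a positive definite $\Phi\in\mathbb H$ \emph{accurate at level} $s$ if $\|\Sigma[\Phi]-sI\|\le\delta s$. In that case $(\Phi+A)^{-1}=T(\Sigma[\Phi])$ by Lemma \ref{lm:hrs}. The algorithm lowers the level from $1$ to $\sigma$, each stage passing from $s$ to $s'=\max(3s/4,\sigma)$.

\subsection{Initialization}
Run the iteration of Theorem \ref{th:plain} with noise power one, and put $\Phi=I+\mathcal S(T_j)$. Then $\Sigma[\Phi]=I+\mathcal S(T_j-T_{j+1})$. So $\Phi$ is accurate at level $1$ after $j=O(\log(1/\delta))$ steps.

\subsection{One Stage}
Let $\Phi_0$ be accurate at level $s$. In this subsection the subscripts index Taylor coefficients. Put $T_0=(\Phi_0+A)^{-1}$ and $\Sigma_0=\Sigma[\Phi_0]$. Lemma \ref{lm:linear} applies to $\Phi_0$ with $r=s/2$. For $j=1,\dots,p$, carry out the following steps.
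\begin{enumerate}
\item Put $B_1=s'I-\Sigma_0$, and $B_j=-\mathcal S\big(T_0\sum_{i=1}^{j-1}\Phi_iT_{j-i}\big)$ if $j\ge2$.
\item Use Lemma \ref{lm:linear} to find $\Phi_j\in\mathbb H$ such that the residual $\Xi_j=\Phi_j+\mathcal S(T_0\Phi_jT_0)-B_j$ has norm at most $\delta s4^{-j}$.
\item Put $T_j=-T_0\sum_{i=1}^j\Phi_iT_{j-i}$.
\end{enumerate}
The output of the stage is $\Phi'=\sum_{j=0}^p\Phi_j$.

For $j\ge2$, the matrix $B_j$ is the image under $\mathcal S$ of the $j$-th Taylor coefficient of $(A+\sum_{i<j}\zeta^i\Phi_i)^{-1}$. The diagonal blocks of this function are Hermitian for small real $\zeta$. Hence $B_j\in\mathbb H$, as step 2 requires.

We analyze the stage by treating the residuals as part of the noise. For $k\le p$, define
\[
\widehat\Sigma(\zeta)=\Sigma_0+\zeta B_1+\sum_{j=1}^k\zeta^j\Xi_j,\qquad
\widehat T(\zeta)=T(\widehat\Sigma(\zeta)),\qquad
\widehat\Phi(\zeta)=\widehat\Sigma(\zeta)+\mathcal S(\widehat T(\zeta)).
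\]
Since $\|B_1\|\le s/4+\delta s$, for $|\zeta|\le2$ we have
\[
\|\widehat\Sigma(\zeta)-sI\|\le s/2+4\delta s\le3s/4 .
\]
By Lemma \ref{lm:hrs}, the functions $\widehat T$ and $\widehat\Phi$ are holomorphic on this disc, with norms at most $4/s$ and $6/s$.

Comparing powers of $\zeta$ in $(\widehat\Phi+A)\widehat T=I$ and in the definition of $\widehat\Phi$ gives exactly the relations of steps 1 to 3 for $j\le k$. The linear map in step 2 is invertible on $\mathbb H$, and hence on all complex block-diagonal matrices. So $\Phi_j$ and $T_j$, for $j\le k$, are the Taylor coefficients of $\widehat\Phi$ and $\widehat T$. Cauchy's estimate gives
\[
\|\Phi_j\|,\ \|T_j\|\le6\cdot2^{-j}/s .
\]
Taking $k=j-1$ shows that $\|B_j\|\le36/s^3$. Thus $\theta=\delta s^44^{-p}/36$ suffices in every use of Lemma \ref{lm:linear}.

Now take $k=p$. Then
\[
\|\widehat\Sigma(1)-s'I\|\le\delta s/3,\qquad
\Re(\widehat\Phi(1))\succeq\frac s2I,\qquad
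\|\Phi'-\widehat\Phi(1)\|\le\frac{6\cdot2^{-p}}s\le\frac s4 .
\]
In particular, $\Phi'\succeq\frac s4I$. Since $\Sigma[\widehat\Phi(1)]=\widehat\Sigma(1)$, the resolvent identity gives
\[
\|\Sigma[\Phi']-\widehat\Sigma(1)\|\le\Big(1+\frac8{s^2}\Big)\frac{6\cdot2^{-p}}s\le\frac{54\cdot2^{-p}}{s^3}\le\frac{\delta s}3 .
\]
Hence $\|\Sigma[\Phi']-s'I\|\le2\delta s/3\le\delta s'$, and $\Phi'$ is accurate at level $s'$.

\subsection{Output and Number of Queries}
When $\Phi$ is accurate at level $\sigma$, the algorithm returns $(\Phi+A)^{-1}$. The function
\[
\zeta\mapsto T\big(\sigma I+\zeta(\Sigma[\Phi]-\sigma I)\big)
\]
is holomorphic and bounded by $2/\sigma$ for $|\zeta|\le1/(2\delta)$. By the Schwarz lemma, its values at $0$ and $1$ differ by at most $8\delta/\sigma=\varepsilon$. These values are $T(\sigma I)$ and the output.

Both $p$ and $\log(1/\theta)$ are $O(\log(\rho/\varepsilon))$. By Lemma \ref{lm:linear}, the stage that starts at level $s$ costs
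\[
O\Big(s^{-2/3}\log\frac\rho\varepsilon\,\log\frac{n\rho}\varepsilon\Big)
\]
queries, with $s^{-1/2}$ in place of $s^{-2/3}$ for Rayleigh channels. The starting levels decrease geometrically and are at least $\sigma$. Summing over the stages, and using $\sigma^{-2/3}=\rho^{1/3}$ and $\sigma^{-1/2}=\rho^{1/4}$, proves the theorem.

\end{document}
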